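# Minimax Inference for Ridge-type Maximin Effects with Many Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The ridge-type maximin effect of Guo (2020) summarizes $L$ regression vectors by a convex combination whose weights carry a ridge penalty $\delta$. For fixed $L$ and $\delta>0$, it admits confidence intervals almost as short as those of an oracle who knows the weights. We study the case of large $L$, with $n$ observations per group, Gaussian errors, sparse regression vectors in the unit ball of $\mathbb R^p$ and a known target covariance. For $\delta/L$ bounded below $1/4$ by a fixed margin and $\log L\le n$, we prove a lower bound on the length of every uniformly valid confidence interval. A deconvolution estimator matches it up to a constant factor, under a sparsity condition and for $L\ge\min\{n,p\log n\}^4$. The rate decreases from $(\log L/n)^{1/4}$ at $\delta=0$ to $(n\log L)^{-1/2}$ at $\delta\asymp L$, where the least squares plug-in estimator cannot beat $n^{-1/2}$. In fixed dimension, the rate drops to $(nL)^{-1/2}$ as soon as $\delta\ge L/4$.

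KEYWORDS: Heterogeneity; ridge-type maximin effect; minimax lower bound; moment matching; deconvolution.

## 1 Introduction

Heterogeneous data often come from many small sources, such as clinics, schools or experimental batches. A summary of all sources should ideally become more accurate as sources are added. We ask whether this is so for maximin effects. Consider $L$ independent linear models with $n$ observations each,

$$Y^{(l)}=X^{(l)}b^{(l)}+\epsilon^{(l)},\qquad b^{(l)}\in\mathbb R^p,\quad 1\le l\le L. \tag{1}$$

Let $\Sigma^{\mathcal Q}$ be the second moment matrix of the covariates in a target population. Write $\langle u,v\rangle=u^\intercal\Sigma^{\mathcal Q}v$, with norm $\|\cdot\|$. Guo (2020) introduced the ridge-type maximin effect

$$\beta^*_\delta=\sum_{l=1}^L\gamma_l^*b^{(l)},\qquad \gamma^*\in\arg\min_{\gamma\in\Delta^L}\Big\{\Big\|\sum_{l=1}^L\gamma_lb^{(l)}\Big\|^2+\delta\|\gamma\|_2^2\Big\}, \tag{2}$$

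where $\Delta^L$ is the simplex. The case $\delta=0$ is the maximin effect of Meinshausen and Bühlmann (2015).

The purpose of the penalty is to stabilize inference. For fixed $L$ and $\delta>0$, Theorem 4 of Guo (2020) gives a confidence interval (CI) within a factor $\sqrt{\log M}$ of the oracle length, where $M$ is the number of sampled weight vectors. We have two goals: a) find how much stability a given penalty provides when $L$ is large; b) find how close any procedure can then come to the oracle.

### 1.1 Our results and contribution

We work over the parameter space

$$\Theta(s)=\{(b^{(l)})_{l\le L}:\ \|b^{(l)}\|_0\le s,\ \|b^{(l)}\|\le1\text{ for all }l\},\qquad 2\le s\le p.$$

Put $\tau=\delta/L$ and $\Omega=\sqrt{n\log L}$. With $1/0=\infty$, define

$$\ell=\min\Big\{\log L,\ \log\Big(e+\frac1{\tau\Omega}\Big)\Big\},\qquad a=\frac\ell\Omega,\qquad r=\frac a{\sqrt{a+\tau}}. \tag{3}$$

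Fix $c_0\in(0,1/4)$. Suppose that the designs are sub-gaussian, the errors are Gaussian, $\Sigma^{\mathcal Q}$ is known and $L$ is large.

Theorem 1 shows that, for $\delta\le(1/4-c_0)L$ and $\log L\le n$, every uniformly valid CI for one coordinate of $\beta_\delta^*$ has worst-case length at least of order $r$. Theorem 2 shows that the whole vector can be estimated at rate $r$ if $s^2\log^2(pL)\log L\le n$ and $L\ge\min\{n,p\log n\}^4$. Theorem 3 treats $\delta\ge L/4$ in fixed dimension. Under these conditions the minimax rates are as follows, where $c>0$ is any constant.

| Penalty level | Minimax rate |
|---|---|
| $0\le\delta\le L^{1-c}/\sqrt n$ | $(\log L/n)^{1/4}$ |
| $1/\Omega\le\delta\le L/\Omega$ | $(n\log L)^{-1/4}\sqrt{\log\{eL/(\delta\Omega)\}}$ |
| $L/\Omega\le\delta\le(1/4-c_0)L$ | $\sqrt{L/(\delta n\log L)}$ |
| $\delta\ge L/4$, $p$ fixed | $(nL)^{-1/2}$ |

These rates have three consequences.

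1. **The oracle comparison does not extend to many groups.** In fixed dimension, an oracle who knows $\gamma^*$ has a CI of length $O(\|\gamma^*\|_2/\sqrt n)$. Comparing $\gamma^*$ with equal weights in (2) gives $\delta\|\gamma^*\|_2^2\le1+\tau$. Throughout the third row, every valid CI is therefore longer, in the worst case, by a factor of order at least $\sqrt{L/\log L}$. In the first row the penalty does not improve the worst-case rate at all.

2. **There is a threshold at $\delta=L/4$.** For fixed $p$ and fixed $\tau\in(0,1/4)$, the $nL$ observations are worth $n\log L$. For $\tau\ge1/4$ they are worth $nL$.

3. **Plugging in is suboptimal.** For fixed $\tau\in(0,1/4)$, substituting least squares estimators into (2) loses a factor of at least $\sqrt{\log L}$; see Proposition 2.

### 1.2 Existing literature

The closest work is Guo (2020), revised as Guo (2024), whose theory takes $L$ to be finite. Meinshausen and Bühlmann (2015) and Bühlmann and Meinshausen (2016) gave upper bounds for estimating the unpenalized effect. Our treatment of very small penalties is the same kind of basic-inequality argument, applied to Guo's debiased matrix estimator. Rothenhäusler et al. (2016) and Canen and Song (2025) constructed confidence sets for maximin effects and for simplex weights, respectively. Guo et al. (2025) obtained an upper bound of order $n^{-1/4}$ for a cross-entropy analogue, along with faster rates under further conditions. To our knowledge, these works contain no minimax lower bound in $(n,L,\delta)$, and no gain from deconvolution across groups.

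Our tools come from the estimation of nonsmooth functionals. Moment matching and unbiased estimation of a smooth approximation go back to Lepski et al. (1999) and Cai and Low (2011); see also Collier et al. (2020). The nearest problem is that of Carpentier et al. (2021), who estimate the minimum of $L$ Gaussian means when at least $j\le L/2$ of them attain it. Their rate is $\log^2(L/j)/\log^{3/2}L$, and it becomes $\log(L/j)/\sqrt{\log L}$ under arbitrary one-sided contamination. We follow their use of the Hahn–Banach theorem. The ridge penalty leads to a different extremal problem, solved in Lemma 2, and the direction in which the groups are ranked is itself the unknown parameter.

The dual form (4) is familiar from $\chi^2$-robust optimization (Duchi and Namkoong, 2021). Our estimator combines debiasing (Zhang and Zhang, 2014; Javanmard and Montanari, 2014), band-limited deconvolution (Stefanski and Carroll, 1990) and min-max comparison of pairs (Audibert and Catoni, 2011).

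**Paper Organization.** Section 2 gives the dual form of (2). Section 3 describes the least favorable configurations. Section 4 constructs the estimator, Section 5 states the theorems, and Section 6 concludes. The proofs are in Sections A and B.

**Notations.** We write $\mathbb A$ for the average over $1\le l\le L$, $x_+=\max\{x,0\}$, and $e_j$ for the $j$-th Euclidean basis vector. The length $\mathcal L(\mathrm{CI})$ of a confidence set is its diameter. The sub-gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$, and $\|\cdot\|_\infty$ is the largest absolute entry. The constants $c$ and $C$, and those hidden in $\lesssim$ and $\asymp$, do not depend on $(n,L,\delta,s,p)$ unless stated otherwise.

## 2 Ridge-type Maximin: Duality and Smoothness

For $z=(\beta,\mu)\in\mathbb R^p\times\mathbb R$ and $\tau>0$, define

$$t_l(z)=\mu-\langle b^{(l)},\beta\rangle,\qquad \Phi(z)=\tfrac12\|\beta\|^2-\mu+\frac1{2\tau}\mathbb A\,t_l(z)_+^2. \tag{4}$$

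**Proposition 1.** *Let $\delta>0$. Then $\Phi$ is minimized at a point $z^*=(\beta^*_\delta,\mu^*)$, and $W_l=L\gamma_l^*$ satisfies*

$$W_l=t_l(z^*)_+/\tau,\qquad \mathbb AW_l=1,\qquad \mathbb AW_lb^{(l)}=\beta^*_\delta. \tag{5}$$

*Suppose in addition that $\max_l\|b^{(l)}\|\le1$ and $\tau\ge1/4$. Put $\bar b=\mathbb Ab^{(l)}$ and $S=\mathbb A(b^{(l)}-\bar b)(b^{(l)}-\bar b)^\intercal\Sigma^{\mathcal Q}$. Then*

$$\beta^*_\delta=(\mathrm I+S/\tau)^{-1}\bar b. \tag{6}$$

For $\tau\ge1/4$, the effect is thus a smooth function of two moments of the regression vectors. For $\tau<1/4$, the positive part in (5) can bind, and a fixed fraction of the groups can sit at its kink.

## 3 Challenges of Inference with Many Groups

### 3.1 Groups at the margin

Let $\delta\le(1/4-c_0)L$, $L_1=\lfloor c_0L\rfloor$ and $\tau'=\delta/(L-L_1)$. Let $f_1=e_2/\|e_2\|$, and let $f_2$ be the normalization of $e_1-\langle e_1,f_1\rangle f_1$. Then $f_1,f_2$ are orthonormal and $e_1^\intercal f_1=0$. For $|\theta_l|\le c_0/2$ and $0<w\le\sqrt{c_0/2}$, consider

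$$b^{(l)}=\begin{cases}(\tfrac12+2\tau'-\theta_l)f_1+wf_2,&l\le L_1,\\ \tfrac12f_1,&l>L_1.\end{cases} \tag{7}$$

We call the first $L_1$ groups *marginal*. When every $\theta_l$ is zero, they lie exactly at the kink.

**Lemma 1.** *The configuration (7) belongs to $\Theta(2)$. The marginal weight $m=\sum_{l\le L_1}\gamma_l^*$ satisfies*

$$e_1^\intercal\beta^*_\delta=wm\,e_1^\intercal f_2,\qquad (\delta+w^2)m\le\sum_{l\le L_1}(\theta_l)_+.$$

*If $N\ge1$ of the $\theta_l$ equal some $a_0>0$, then $m\ge\min\{1,\ Na_0/(12\delta+4Nw^2)\}$.*

Estimation noise pushes some marginal groups across the kink, and the resulting errors do not cancel.

**Proposition 2.** *Let $p=2$ and $\Sigma^{\mathcal Q}=\mathrm I$, with standard Gaussian designs and errors. Fix $\tau\in(0,1/4)$. Let $\check\beta$ be (2) evaluated at the groupwise least squares estimators. There are $c=c(\tau)>0$ and configurations in $\Theta(2)$ such that $\mathbf P(\|\check\beta-\beta^*_\delta\|\ge c/\sqrt n)\to1$ as $\min\{n,L\}\to\infty$.*

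### 3.2 Hiding active groups

Suppose that the $\theta_l$ are drawn independently from a prior supported on an interval of length $c\sqrt{\log L/n}$. Two such priors cannot be distinguished if about $\log L$ of their moments agree. The next lemma shows how far beyond the kink a fraction $q$ of the groups can be hidden.

**Lemma 2.** *Let $1\le k\le D$ be integers with $\kappa_k:=35\cdot0.55^k\le1$. Let $x_0=k/(14D)$ and $0<q\le e^{-3k}$. There are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $D$ moments such that*

$$\nu_1(\{x_0\})\ge q,\qquad \int x_+\,d\nu_0(x)\le\kappa_kqx_0.$$

The distance $x_0$ can be taken proportional to $\log(1/q)$. This is the source of the factor $\ell$ in (3).

## 4 Inference by Deconvolution

The construction uses large constants $C_1,C_2$ and a small constant $c_1\le1$. They are chosen in this order and depend only on the constant $C_0$ in Condition (A1) below.

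### 4.1 Debiased group scores

Split each group into two halves and put $\lambda=\sqrt{\log(pL)/n}$. On the first half, compute the Lasso estimator $\widehat b^{(l)}$ with penalty $C_1\lambda$, and its mean squared residual $\widehat\sigma_l^2$. Set $\underline\sigma_l^2=(\widehat\sigma_l^2-C_2/\log L)_+$.

Denote the second half by $(X_2^{(l)},Y_2^{(l)})$, its size by $n_2$, and its sample second moment matrix by $\widehat\Sigma^{(l)}$. For $\beta\in\mathbb R^p$, let $u_l(\beta)$ be the shortest vector $u$ satisfying

$$\|\widehat\Sigma^{(l)}u-\Sigma^{\mathcal Q}\beta\|_\infty\le C_1\lambda\|\beta\|,\qquad u^\intercal\widehat\Sigma^{(l)}u\le C_1\|\beta\|^2. \tag{8}$$

Set $u_l(\beta)=0$ if (8) is infeasible. We estimate $\langle b^{(l)},\beta\rangle$ by

$$\widehat F_l(\beta)=\langle\widehat b^{(l)},\beta\rangle+u_l(\beta)^\intercal[X_2^{(l)}]^\intercal\big(Y_2^{(l)}-X_2^{(l)}\widehat b^{(l)}\big)/n_2. \tag{9}$$

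### 4.2 A smoothed objective

Let $\omega=c_1\Omega$ and $k=\lceil\ell\rceil+1$. Let $V_1$ have density proportional to $(\sin y/y)^{2k}$, and let $V_2$ be independent of $V_1$ with density $e^{-|y|}/2$. Define

$$U=\frac{2kV_1+V_2}\omega,\qquad H(t)=\tfrac12\mathbf E(t+U)_+^2,\qquad h(t)=H'(t)=\mathbf E(t+U)_+. \tag{10}$$

The variable $V_1$ removes the frequencies above $\omega$. The variable $V_2$ makes $\log h$ Lipschitz, which will control the remaining bias of (9). Gaussian noise of variance $v$ is undone by

$$G_v(t)=\sum_{j\ge0}\frac{(-v/2)^j}{j!}H^{(2j)}(t). \tag{11}$$

**Lemma 3.** *Suppose that $\tau\Omega\ge L^{-1/40}$ and $L$ is large.*

*(a) We have $0\le H''\le1$ and $h(t+y)\le e^{\omega|y|}h(t)$ for all $t,y$.*

*(b) With $y_0=8k/\omega\asymp a$, we have $\mathbf E(|U|-y_0)_+^2\lesssim\tau/\Omega$ and $\mathbf EU^2\lesssim a^2$.*

*(c) We have $|G_v-H|\le\omega^{-2}e^{v\omega^2/2}$. For $0\le v\le v'$ and $Z\sim\mathcal N(0,1)$,*

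$$\mathbf EG_v(t+\sqrt{v'}Z)=\mathbf EH(t+\sqrt{v'-v}\,Z).$$

### 4.3 CI construction

First suppose that $\tau\Omega\ge L^{-1/40}$. For $z=(\beta,\mu)$ and $z'=(\beta',\mu')$, put

$$T_l=\mu-\widehat F_l(\beta),\qquad T_l'=\mu'-\widehat F_l(\beta)-\widehat F_l(\beta'-\beta).$$

Let $v_l$ and $v_l'$ be the values of $\underline\sigma_l^2u^\intercal\widehat\Sigma^{(l)}u/n_2$ at $u=u_l(\beta)$ and $u=u_l(\beta)+u_l(\beta'-\beta)$, respectively. We compare $z$ with $z'$ through

$$\widehat D(z,z')=\tfrac12(\|\beta\|^2-\|\beta'\|^2)-(\mu-\mu')+\tau^{-1}\mathbb A\big[G_{v_l}(T_l)-G_{v_l'}(T_l')\big]. \tag{12}$$

The two scores share the term $\widehat F_l(\beta)$, so their errors largely cancel when $z'$ is close to $z$.

Let $\mathcal K$ be the convex hull of $\{b:\|b\|_0\le s,\ \|b\|\le1\}$, and put $\eta^2=L^{-1/40}\Omega^{-2}$. Let $\mathcal Z$ be the product of smallest $\eta$-nets of $\mathcal K$ and of $[-3,3]$, each contained in the set it covers. Define

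$$(\widehat\beta,\widehat\mu)\in\arg\min_{z\in\mathcal Z}\max_{z'\in\mathcal Z}\widehat D(z,z'). \tag{13}$$

When $\tau\Omega<L^{-1/40}$, deconvolution is unnecessary. We then use a version of Guo's debiased matrix,

$$\widehat\Gamma_{lj}=\widehat F_l(\widehat b^{(j)})+\widehat F_j(\widehat b^{(l)})-\langle\widehat b^{(l)},\widehat b^{(j)}\rangle. \tag{14}$$

We let $\widehat\gamma$ minimize $\gamma^\intercal\widehat\Gamma\gamma+\delta\|\gamma\|_2^2$ over $\Delta^L$ and set $\widehat\beta=\sum_l\widehat\gamma_l\widehat b^{(l)}$.

In both cases the CI for $x_{\rm new}^\intercal\beta^*_\delta$ is

$$x_{\rm new}^\intercal\widehat\beta\pm C_*\|x_{\rm new}\|_2\,r, \tag{15}$$

where $C_*$ is the constant in Theorem 2.

## 5 Theoretical Justification

We use the following conditions.

**(A1)** The rows of $X^{(l)}$ are i.i.d., with second moment matrix $\Sigma^{(l)}$ and $\|u^\intercal X^{(l)}_{i,\cdot}\|_{\psi_2}\le C_0\|u\|_2$ for all $u$. The error $\epsilon^{(l)}\sim\mathcal N(0,\sigma_l^2\mathrm I)$ is independent of $X^{(l)}$. The variances $\sigma_l^2$ and the eigenvalues of $\Sigma^{(l)}$ and $\Sigma^{\mathcal Q}$ lie in $[1/C_0,C_0]$. The matrix $\Sigma^{\mathcal Q}$ is known.

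**(A2)** $s^2\log^2(pL)\log L\le n$.

**(A3)** $L\ge\min\{n,p\log n\}^4$.

Conditions (A1) and (A2) are the many-group counterparts of those in Guo (2020), for a known target covariance. For fixed $p$, (A2) and (A3) allow $L$ to range from a power of $\log n$ to $\exp(cn^{1/3})$. When $L\ge n^4$, they allow $p\gg n$.

### 5.1 Lower bound

**Theorem 1.** *Fix $c_0\in(0,1/4)$ and $\alpha\in(0,1/2)$. There are $c,L_*>0$, depending only on $(C_0,c_0,\alpha)$, such that the following holds. Let $L\ge L_*$, $\log L\le n$ and $0\le\delta\le(1/4-c_0)L$. Fix any design distributions and noise levels satisfying (A1); they may be known. Every confidence set for $e_1^\intercal\beta^*_\delta$ with coverage at least $1-\alpha$ over $\Theta(2)$ satisfies*

$$\sup_{\Theta(2)}\mathbf E\,\mathcal L(\mathrm{CI})\ge cr.$$

*Every estimator $\widehat T$ satisfies $\sup_{\Theta(2)}\mathbf P(|\widehat T-e_1^\intercal\beta^*_\delta|\ge cr)\ge1/3$.*

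The proof uses only two covariates, so the bound is not caused by high dimensionality.

### 5.2 Upper bound

**Theorem 2.** *There are $C_*,L_*>0$, depending only on $C_0$, such that the following holds. Suppose that (A1)–(A3) hold, $L\ge L_*$ and $0\le\delta\le L$. Then, for every configuration in $\Theta(s)$,*

$$\mathbf P\big(\|\widehat\beta-\beta^*_\delta\|_2\le C_*r\big)\ge1-3/L.$$

*In particular, with this probability the intervals (15) cover simultaneously for all $x_{\rm new}\in\mathbb R^p$.*

The estimator does not use $\Sigma^{(l)}$ or $\sigma_l$, and its rate involves neither $s$ nor $p$. Where both theorems apply, one coordinate of $\beta^*_\delta$ is as hard to estimate as the whole vector.

### 5.3 The threshold at $\delta=L/4$

**Theorem 3.** *Suppose that (A1) and (A2) hold, $\delta\ge L/4$, $\alpha\in(0,1/2)$ and $L\ge L_*(C_0,p,\alpha)$. The minimax expected length of a CI for $e_1^\intercal\beta^*_\delta$ with coverage $1-\alpha$ over $\Theta(s)$ is of order $(nL)^{-1/2}$. The constants depend only on $(C_0,p,\alpha)$.*

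Since $c_0$ in Theorem 1 is arbitrary, the constant $1/4$ cannot be lowered.

## 6 Conclusion and Discussions

With many groups, the ridge-type maximin effect is a nonsmooth functional below $\delta=L/4$, and additional groups help only logarithmically. Under (A1)–(A3) we have found its minimax rate, including all logarithmic factors, for $\delta\le(1/4-c_0)L$.

Several cases are not settled here. We do not determine the rate when $\delta/L$ tends to $1/4$ from below, or in high dimensions above the threshold. We do not show that Theorem 1 is sharp when (A3) fails. The estimator is meant to establish attainability: the net in (13) has polynomial size for fixed $p$, but the search is not efficient in high dimensions. The upper bound also relies on Gaussian errors and a known $\Sigma^{\mathcal Q}$.

## References

Audibert, J.-Y. and O. Catoni (2011). Robust linear least squares regression. *Ann. Statist. 39*.

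Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist. 37*.

Bühlmann, P. and N. Meinshausen (2016). Magging: maximin aggregation for inhomogeneous large-scale data. *Proc. IEEE 104*.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist. 39*.

Canen, N. and K. Song (2025). Simple inference on a simplex-valued weight. arXiv:2501.15692.

Carpentier, A., S. Delattre, E. Roquain, and N. Verzelen (2021). Estimating minimum effect with outlier selection. *Ann. Statist. 49*.

Collier, O., L. Comminges, and A. B. Tsybakov (2020). On estimation of nonsmooth functionals of sparse normal means. *Bernoulli 26*.

DeVore, R. A. and G. G. Lorentz (1993). *Constructive Approximation*. Springer.

Duchi, J. C. and H. Namkoong (2021). Learning models with uniform performance via distributionally robust optimization. *Ann. Statist. 49*.

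Guo, Z. (2020). Inference for high-dimensional maximin effects in heterogeneous regression models using a sampling approach. arXiv:2011.07568.

Guo, Z. (2024). Statistical inference for maximin effects: identifying stable associations across multiple studies. *J. Amer. Statist. Assoc. 119*.

Guo, Z., Z. Wang, Y. Hu, and F. Bach (2025). Statistical analysis of conditional group distributionally robust optimization with cross-entropy loss. arXiv:2507.09905.

Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res. 15*.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields 113*.

Meinshausen, N. and P. Bühlmann (2015). Maximin effects in inhomogeneous large-scale data. *Ann. Statist. 43*.

Rothenhäusler, D., N. Meinshausen, and P. Bühlmann (2016). Confidence intervals for maximin effects in inhomogeneous large-scale data. In *Statistical Analysis for High-Dimensional Data*. Springer.

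Rudelson, M. and S. Zhou (2013). Reconstruction from anisotropic random measurements. *IEEE Trans. Inform. Theory 59*.

Stefanski, L. A. and R. J. Carroll (1990). Deconvoluting kernel density estimators. *Statistics 21*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B 76*.

## A Proofs

Throughout, $L$ exceeds a sufficiently large constant. We use the inequalities of Hoeffding and Bernstein (Vershynin, 2018, Theorems 2.6.2 and 2.8.1). For independent centered $Z_1,\dots,Z_N$, each of the bounds

$$\Big|\sum_iZ_i\Big|\le C\Big(x\sum_i\|Z_i\|_{\psi_2}^2\Big)^{1/2},\qquad \Big|\sum_iZ_i\Big|\le C(\sqrt{Nx}+x)\max_i\|Z_i\|_{\psi_1}$$

holds with probability at least $1-2e^{-x}$.

### A.1 Proof of Theorem 1

**The priors.** Let $\varepsilon=\min\{1/9,(1-2\alpha)/6\}$ and $K_0=4/\varepsilon$. Choose an integer $k_0$ with $56K_0\kappa_{k_0}\le\varepsilon$. For a small constant $c_2\le c_0/2$, set in this proof

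$$D=\lceil\log L\rceil,\qquad k=k_0+\lfloor\ell/6\rfloor,\qquad A=c_2\sqrt{\log L/n},\qquad a_0=\frac{Ak}{14D}.$$

Then $k\le D$, $a_0\asymp a$ and $a_0\le A\le c_0/2$. Define

$$K=\min\{e^{-3k}L_1,\ \max(K_0,\delta/a_0)\},\qquad g=\max\{a_0,\delta/K\},\qquad w^2=\min\{g,c_0/2\}.$$

We claim that

$$K\ge K_0,\qquad w^2\asymp g\lesssim a+\tau,\qquad \delta+w^2\ge Kg/K_0. \tag{16}$$

The first claim holds because $\ell\le\log L$ gives $e^{-3k}L_1\gtrsim\sqrt L$. For the second, the definition of $\ell$ gives

$$g\le\max\{a_0,e^{3k}\delta/L_1\}\lesssim a+\tau e^\ell\lesssim a+\tau\lesssim1.$$

The third is immediate if $g=\delta/K$. Otherwise $K>\delta/a_0$, which forces $K=K_0$ and $w^2=g=a_0$.

Apply Lemma 2 with $q=K/L_1$. For $j=0,1$, let $\Pi_j$ be the prior on configurations (7) under which the $\theta_l/A$ are i.i.d. with law $\nu_j$.

**Separation.** Under $\Pi_0$, Lemma 1 and (16) give $\mathbf Em\le K_0\kappa_ka_0/g$. By Markov's inequality, $m\le a_0/(56g)$ with probability at least $1-\varepsilon$.

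Under $\Pi_1$, the number $N$ of indices with $\theta_l=a_0$ stochastically dominates a binomial variable with mean $K$. By Chebyshev's inequality, $N\ge K/2$ with probability at least $1-4/K\ge1-\varepsilon$. Since $\delta\le Kg$ and $w^2\le g$, Lemma 1 then gives

$$m\ge\frac{Ka_0/2}{12Kg+2Kg}=\frac{a_0}{28g}.$$

Put $t_*=wa_0\,e_1^\intercal f_2/(56g)$. We have shown that

$$\Pi_0(e_1^\intercal\beta^*_\delta\le t_*)\ge1-\varepsilon,\qquad \Pi_1(e_1^\intercal\beta^*_\delta\ge2t_*)\ge1-\varepsilon. \tag{17}$$

Since $e_1^\intercal f_2\ge C_0^{-1/2}$, (16) gives $t_*\gtrsim a/\sqrt g\gtrsim r$.

**Indistinguishability.** Let $\mathbf P_j$ be the law of the data under $\Pi_j$. By Bernstein's inequality and $\log L\le n$, with probability at least $1-1/L$ we have $\|X^{(l)}f_1\|_2^2/\sigma_l^2\le Cn$ for all $l$. Condition on such designs.

For a marginal group, a sufficient statistic for $\theta_l$ is Gaussian with variance one and mean $\theta_l\|X^{(l)}f_1\|_2/\sigma_l$. The two laws of this mean have the same first $D$ moments. They are supported on $[-B,B]$, where $B^2\le e^{-5}D$ if $c_2$ is small.

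Expand the ratio of each mixture density to the standard normal density in Hermite polynomials. By orthogonality and the Cauchy–Schwarz inequality, the total variation distance between the two mixtures is at most

$$\Big(\sum_{j>D}\frac{B^{2j}}{j!}\Big)^{1/2}\le\Big(\sum_{j>D}e^{-4j}\Big)^{1/2}\le L^{-2}.$$

Summing over the groups gives $\mathrm{TV}(\mathbf P_0,\mathbf P_1)\le2/L\le\varepsilon$.

**Conclusion.** By coverage and (17), the CI meets $(-\infty,t_*]$ with $\mathbf P_0$-probability at least $1-\alpha-\varepsilon$. It meets $[2t_*,\infty)$ with $\mathbf P_0$-probability at least $1-\alpha-2\varepsilon$. Hence

$$\mathbf P_0(\mathcal L(\mathrm{CI})\ge t_*)\ge1-2\alpha-3\varepsilon\ge1/2-\alpha.$$

For an estimator, consider the test $\mathbf 1\{\widehat T>3t_*/2\}$. It shows that the probabilities of an error of at least $t_*/2$ under the two priors sum to at least $1-3\varepsilon\ge2/3$. ∎

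### A.2 High probability events for Theorem 2

We use two standard facts about the Lasso.

- Under (A1) and $n\ge Cs\log p$, the restricted eigenvalues of order $2s$ of a design are bounded below with probability at least $1-2e^{-cn}$ (Rudelson and Zhou, 2013).
- Suppose this holds and the penalty, of order $\lambda$, is at least twice the largest empirical covariance between a covariate and the noise. Then the $\ell_1$ error is $O(s\lambda)$, and the squared $\ell_2$ and mean squared prediction errors are $O(s\lambda^2)$ (Bickel et al., 2009).

By (A2), $s\lambda^2\le1/\Omega$ and $\sqrt{\log L/n}\le1/\log L$. Bernstein's inequality and a union bound therefore show that, with probability at least $1-1/L$, for all $l$,

$$\|\widehat b^{(l)}-b^{(l)}\|_1\lesssim s\lambda,\qquad \|\widehat b^{(l)}-b^{(l)}\|^2\lesssim s\lambda^2,\qquad 0\le\sigma_l^2-\underline\sigma_l^2\lesssim1/\log L. \tag{18}$$

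The last bound uses $|\widehat\sigma_l^2-\sigma_l^2|\lesssim s\lambda^2+\sqrt{\log L/n}$, which follows by expanding the residual sum of squares. From now on we condition on first halves satisfying (18).

For fixed $\beta$, decompose

$$\widehat F_l(\beta)-\langle b^{(l)},\beta\rangle=\rho_l(\beta)+\xi_l(\beta),$$

where

$$\rho_l(\beta)=\big(\Sigma^{\mathcal Q}\beta-\widehat\Sigma^{(l)}u_l(\beta)\big)^\intercal(\widehat b^{(l)}-b^{(l)}),\qquad \xi_l(\beta)=u_l(\beta)^\intercal[X_2^{(l)}]^\intercal\epsilon_2^{(l)}/n_2.$$

Given the design, $\xi_l(\beta)$ is centered Gaussian with variance $O(\|\beta\|^2/n)$. By (8) and (18),

$$|\rho_l(\beta)|\lesssim\|\beta\|/\Omega\ \text{ if (8) is feasible},\qquad |\rho_l(\beta)|\lesssim\sqrt s\,\lambda\|\beta\|\ \text{ always}. \tag{19}$$

By Bernstein's inequality, $u=[\Sigma^{(l)}]^{-1}\Sigma^{\mathcal Q}\beta$ satisfies (8) with probability at least $1-L^{-3}$.

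### A.3 Proof of Theorem 2

The norms $\|\cdot\|$ and $\|\cdot\|_2$ are equivalent, so it suffices to bound the former. We repeatedly use

$$a\ge1/\Omega,\qquad r^2\ge\tfrac12\min\{a,a^2/\tau\}. \tag{20}$$

**Very small penalties.** Let $\tau\Omega<L^{-1/40}$. Then $\ell\ge(\log L)/40$ and $r^2\asymp\sqrt{\log L/n}$. Write $\Gamma_{lj}=\langle b^{(l)},b^{(j)}\rangle$. The error $\widehat\Gamma_{lj}-\Gamma_{lj}$ is the sum of the errors of the two scores in (14), minus $\langle\widehat b^{(l)}-b^{(l)},\widehat b^{(j)}-b^{(j)}\rangle$. A union bound over pairs gives $\|\widehat\Gamma-\Gamma\|_\infty\lesssim\sqrt{\log L/n}$ with probability at least $1-2/L$.

Consider the excess of the objective (2) at $\widehat\gamma$ over its minimum. It is at most $2\|\widehat\Gamma-\Gamma\|_\infty$. By first-order optimality of $\gamma^*$, it is at least $\|\sum_l\widehat\gamma_lb^{(l)}-\beta^*_\delta\|^2$. With (18), this gives $\|\widehat\beta-\beta^*_\delta\|^2\lesssim r^2$.

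In the rest of the proof $\tau\Omega\ge L^{-1/40}$. By (20), this implies $\eta^2\le2\tau r^2$.

**Step 1: smoothing bias.** Define

$$\widetilde\Phi(z)=\tfrac12\|\beta\|^2-\mu+\tau^{-1}\mathbb AH(t_l(z)).$$

By Jensen's inequality $\widetilde\Phi\ge\Phi$, and $\Phi$ is coercive. Hence $\widetilde\Phi$ has a minimizer $\widetilde z=(\widetilde\beta,\widetilde\mu)$. With $\widetilde W_l=(t_l(\widetilde z)+U)_+/\tau$, stationarity reads

$$\mathbb A\mathbf E\widetilde W_l=1,\qquad \mathbb A\mathbf E\widetilde W_lb^{(l)}=\widetilde\beta.$$

In particular, $\widetilde\beta\in\mathcal K$ and $\mathbb Ah(t_l(\widetilde z))=\tau$.

Apply $(x_+-y_+)^2\le(x_+-y_+)(x-y)$ with $x=t_l(\widetilde z)+U$ and $y=t_l(z^*)$. Averaging and using (5) gives

$$\tau\mathbb A\mathbf E(\widetilde W_l-W_l)^2\le-\|\widetilde\beta-\beta^*_\delta\|^2+\mathbb A\mathbf E(\widetilde W_l-W_l)U.$$

Now use $|U|\le y+(|U|-y)_+$ and $\mathbb A\mathbf E|\widetilde W_l-W_l|\le2$. For every $y\ge0$,

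$$\|\widetilde\beta-\beta^*_\delta\|^2\le2y+\mathbf E(|U|-y)_+^2/(4\tau).$$

Taking $y=0$ and $y=y_0$ and applying Lemma 3(b), we obtain

$$\|\widetilde\beta-\beta^*_\delta\|^2\lesssim\min\{a^2/\tau,a\}\lesssim r^2. \tag{21}$$

We also have $h(\widetilde\mu-1)\le\tau\le h(\widetilde\mu+1)$. Since $h(t)\ge t$, it follows that $\widetilde\mu\le2$. For large $L$ we have $y_0\le1$, so $h(-2)\le\mathbf E(|U|-y_0)_+^2<\tau$. Hence $\widetilde\mu\ge-3$.

Put $\mathcal E(z)=\widetilde\Phi(z)-\widetilde\Phi(\widetilde z)$. As $H''\le1$ and $\tau\le1$, some $z_0\in\mathcal Z$ satisfies $\mathcal E(z_0)\lesssim\eta^2/\tau\lesssim r^2$.

**Step 2: curvature.** Since $H$ is convex and $h$ is 1-Lipschitz,

$$H(t)-H(t')-h(t')(t-t')\ge\tfrac12\big(h(t)-h(t')\big)^2.$$

Therefore

$$\mathcal E(z)\ge\tfrac12\|\beta-\widetilde\beta\|^2+\frac1{2\tau}\mathbb A\big[h(t_l(z))-h(t_l(\widetilde z))\big]^2. \tag{22}$$

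Fix $z,z'\in\mathcal Z$. Write $t_l=t_l(z)$, $t_l'=t_l(z')$, $\Delta=\beta'-\beta$ and

$$\bar{\mathcal E}=\mathcal E(z)+\mathcal E(z'),\qquad d_l=|h(t_l)-h(t_l')|+h(t_l')\|\Delta\|.$$

By (22), $\|\Delta\|^2\le4\bar{\mathcal E}$ and $\mathbb A[h(t_l)-h(t_l')]^2\le4\tau\bar{\mathcal E}$. The numbers $h(t_l(\widetilde z))$ are nonnegative and bounded, with average $\tau$. So (22) also gives $\mathbb Ah(t_l')^2\lesssim\tau(1+\bar{\mathcal E})$. Since $\|\Delta\|\le2$, we conclude that

$$\mathbb Ad_l^2\lesssim\tau\bar{\mathcal E}. \tag{23}$$

Next, lowering $\mu$ by $1/\omega$ cannot decrease $\widetilde\Phi$ by more than $\mathcal E(z)$. By Lemma 3(a),

$$\mathcal E(z)\ge\int_0^{1/\omega}\big[\tau^{-1}\mathbb Ah(t_l-y)-1\big]dy\ge\frac{(1-e^{-1})\tau^{-1}\mathbb Ah(t_l)-1}\omega.$$

Thus

$$\mathbb Ah(t_l)\le2\tau\big(1+\omega\mathcal E(z)\big), \tag{24}$$

and the same holds for $z'$.

**Step 3: fluctuation of the comparisons.** Define

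$$J_l=[G_{v_l}(T_l)-H(t_l)]-[G_{v_l'}(T_l')-H(t_l')].$$

The $J_l$ are independent, and $\widehat D(z,z')=\mathcal E(z)-\mathcal E(z')+\mathbb AJ_l/\tau$.

The set $\mathcal K$ lies in an $\ell_1$ ball of radius $\sqrt{C_0s}$. The volumetric bound and Maurey's bound (Vershynin, 2018, Corollaries 4.2.13 and 0.0.4) give

$$\log|\mathcal Z|\lesssim\min\{p\log(3/\eta),\ s\eta^{-2}\log(2p)\}+\log(3/\eta).$$

If $L\ge n^4$, use the second term and $s\log(pL)\le\sqrt n$. If $L\ge(p\log n)^4$, use the first term and $s\le p$. In both cases,

$$\mathcal H:=\log(L|\mathcal Z|)\lesssim L^{2/5}\log L,\qquad s\lambda^2\lesssim\varsigma^2:=\frac{L^{1/4}\log L}n. \tag{25}$$

Since $v_l,v_l'\lesssim1/n$, we can choose $c_1$ so that $e^{v\omega^2/2}\le L^{1/4}$ for $v\in\{v_l,v_l'\}$. Lemma 3(c) then gives $|G_v-H|\lesssim\varsigma^2$.

Put $\zeta_l=T_l-t_l$ and $\zeta_l'=T_l'-t_l'$. By Taylor's formula,

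$$J_l=[h(t_l)-h(t_l')]\zeta_l-h(t_l')(\zeta_l'-\zeta_l)+R_l,\qquad |R_l|\lesssim\zeta_l^2+\zeta_l'^2+\varsigma^2.$$

By (19) and (25), $\|\zeta_l\|_{\psi_2}\lesssim\varsigma$ and $\|\zeta_l'-\zeta_l\|_{\psi_2}\lesssim\varsigma\|\Delta\|$. So the linear part of $J_l$ has $\psi_2$ norm $O(\varsigma d_l)$, and $\|R_l\|_{\psi_1}\lesssim\varsigma^2$.

Apply Hoeffding's inequality to the linear part and Bernstein's inequality to $R_l$, and use (23). With probability at least $1-1/L$, for all pairs in $\mathcal Z$,

$$|\mathbb A(J_l-\mathbf EJ_l)|\lesssim\sqrt{\mathcal H/L}\,\big(\varsigma\sqrt{\tau\bar{\mathcal E}}+\varsigma^2\big). \tag{26}$$

By (25),

$$\varsigma^2\sqrt{\mathcal H/L}\lesssim L^{-1/20}(\log L)^{5/2}\Omega^{-2}\lesssim\eta^2\lesssim\tau r^2.$$

Hence any fixed multiple of the right side of (26) is at most $\tau\bar{\mathcal E}/4+C\tau r^2$.

**Step 4: mean of the comparisons.** By Lemma 3(c) and (18),

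$$\mathbf E[J_l\mid X_2^{(l)}]=\mathbf E[H(t_l+y)-H(t_l)]-\mathbf E[H(t_l'+y')-H(t_l')]. \tag{27}$$

Here $y$ and $y'$ are Gaussian, with means $-\rho_l(\beta)$ and $-\rho_l(\beta)-\rho_l(\Delta)$ and variances $O(\Omega^{-2})$.

By Taylor's formula and (19), the quantity (27) is always $O(\varsigma d_l+\varsigma^2)$. The event that (8) is infeasible for $\beta$ or for $\Delta$ has probability at most $2L^{-3}$. Its contribution to $\mathbb A\mathbf EJ_l$ is therefore absorbed into the right side of (26). On the complementary event we distinguish two cases.

*Case $\tau\ge1/\Omega$.* By Taylor's formula and the first bound in (19), the quantity (27) is $O(d_l/\Omega+\Omega^{-2})$. By (23) and (20), the average of this bound is at most

$$\tau\bar{\mathcal E}/4+C\Omega^{-2}\le\tau\bar{\mathcal E}/4+C\tau r^2.$$

*Case $\tau<1/\Omega$.* Lemma 3(a) gives $|H(t+y)-H(t)|\le h(t)|y|e^{\Omega|y|}$. By (19), $\mathbf E|y|e^{\Omega|y|}\le C_3/\Omega$, and likewise for $y'$. The constant $C_3$ does not depend on $c_1$. So (27) is at most $C_3[h(t_l)+h(t_l')]/\Omega$ in absolute value. By (24), the average of this bound is at most

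$$4C_3\tau/\Omega+2C_3c_1\tau\bar{\mathcal E}.$$

For $c_1\le1/(8C_3)$, this is at most $\tau\bar{\mathcal E}/4+C\tau r^2$ by (20).

**Step 5: conclusion.** Steps 3 and 4 show that, for all $z,z'\in\mathcal Z$,

$$\big|\widehat D(z,z')-\mathcal E(z)+\mathcal E(z')\big|\le\tfrac12[\mathcal E(z)+\mathcal E(z')]+Cr^2.$$

For the minimizer $\widehat z$ in (13), it follows that

$$\tfrac12\mathcal E(\widehat z)-\tfrac32\mathcal E(z_0)-Cr^2\le\widehat D(\widehat z,z_0)\le\max_{z'\in\mathcal Z}\widehat D(z_0,z')\le\tfrac32\mathcal E(z_0)+Cr^2.$$

Thus $\mathcal E(\widehat z)\lesssim r^2$. The theorem follows from (21) and (22). ∎

### A.4 Proof of Theorem 3

In this proof, constants may depend on $p$. For the upper bound, change coordinates so that $\Sigma^{\mathcal Q}=\mathrm I$. By Bernstein's inequality and (A2), with probability at least $1-1/L$ all the matrices $([X^{(l)}]^\intercal X^{(l)})^{-1}$ exist and have norm $O(1/n)$. Condition on such designs.

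Let $\check b^{(l)}$ be the least squares estimator, and let $\check V_l$ be the usual unbiased estimator of its covariance matrix. The statistics

$$\check b=\mathbb A\check b^{(l)},\qquad \check M=\mathbb A\big(\check b^{(l)}[\check b^{(l)}]^\intercal-\check V_l\big)$$

are unbiased for $\bar b$ and $\mathbb Ab^{(l)}[b^{(l)}]^\intercal$. Their entries have variance $O(1/(nL))$.

Let $\check S$ be the Frobenius projection of $\check M-\check b\check b^\intercal$ onto the positive semidefinite cone. By (6), the resolvent identity and $\tau\ge1/4$,

$$\|(\mathrm I+\check S/\tau)^{-1}\check b-\beta^*_\delta\|\le\|\check b-\bar b\|+4\|\check S-S\|_F.$$

By Chebyshev's inequality, the right side is $O((nL)^{-1/2})$ with probability at least $1-\alpha/2$. This gives a CI of the stated length.

For the lower bound, compare $b^{(l)}\equiv0$ with $b^{(l)}\equiv te_1$. The two targets differ by $t$, and the Kullback–Leibler divergence is at most $C_0^2nLt^2/2$. Take $t=c/\sqrt{nL}$, apply Pinsker's inequality, and conclude as in Section A.1. ∎

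## B Additional Proofs

### B.1 Proof of Proposition 1

Let $\gamma\in\Delta^L$ and $\beta=\sum_l\gamma_lb^{(l)}$. For any $\delta\ge0$, the vector $\gamma$ solves (2) if and only if, for some $\mu$,

$$\delta\gamma_l\ge t_l(\beta,\mu)\quad\text{for all }l,\text{ with equality when }\gamma_l>0. \tag{28}$$

For $\delta>0$ this gives (5), which is the stationarity condition of the convex function $\Phi$.

Now let $\tau\ge1/4$. Take $\beta=(\mathrm I+S/\tau)^{-1}\bar b$ and $\mu=\tau+\langle\bar b,\beta\rangle$. Then $\mathbb At_l=\tau$ and $\mathbb At_lb^{(l)}=\tau\bar b-S\beta=\tau\beta$. Moreover,

$$\langle\bar b,\beta\rangle=\|\beta\|^2+\langle S\beta,\beta\rangle/\tau\ge\|\beta\|^2.$$

Hence $t_l\ge\tau+\|\beta\|^2-\|\beta\|\ge\tau-1/4\ge0$. So $\gamma_l=t_l/\delta$ lies in the simplex and satisfies (28). ∎

### B.2 Proof of Lemma 1

We have $\tau'\le(1/4-c_0)/(1-c_0)\le1/4-c_0/2$. The $f_1$-coordinate of every $b^{(l)}$ thus lies in $[1/4,1-c_0/2]$. Since $(1-c_0/2)^2+c_0/2\le1$, the configuration belongs to $\Theta(2)$.

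Write $\beta^*_\delta=\beta_1f_1+wmf_2$, which gives the formula for $e_1^\intercal\beta^*_\delta$. We have $\beta_1\in[1/4,1]$. Also $|\beta_1-1/2|\le m/2$, because $|2\tau'-\theta_l|\le1/2$.

We may take the weights of the identical groups $l>L_1$ to be equal. For these groups, (28) says that $\mu\le\beta_1/2+\tau'(1-m)$, with equality if $m<1$. Hence, for marginal groups,

$$t_l\le\beta_1\theta_l-y,\qquad y=(w^2+\tau')m+2\tau'(\beta_1-\tfrac12),$$

again with equality if $m<1$. The bound on $|\beta_1-1/2|$ gives $w^2m\le y\le(w^2+2\tau')m$.

If $m>0$, sum (28) over the marginal groups with positive weight. This gives $\delta m\le\sum_l(\theta_l)_+-w^2m$, which is the upper bound.

If $m<1$, sum (28) over the $N$ groups with $\theta_l=a_0$. This gives

$$\delta m\ge N\big[a_0/4-(w^2+2\tau')m\big].$$

Since $N\le L_1\le L-L_1$, we have $N\tau'\le\delta$. The lower bound follows. ∎

### B.3 Proof of Lemma 2

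Put $\varepsilon=e^{-3k}$ and $\psi(x)=\varepsilon+x_+/x_0$. We first show that every real polynomial $P$ of degree at most $D$ satisfies

$$|P|\le\psi\text{ on }[-1,1]\quad\Longrightarrow\quad|P(x_0)|\le\kappa_k. \tag{29}$$

We use two classical inequalities of Bernstein (DeVore and Lorentz, 1993, Chapter 4). If $Q$ has degree at most $D$ and $M_Q=\max_{[-1,1]}|Q|$, then for $x\in(-1,1)$ and $z\in\mathbb C$,

$$|Q'(x)|\le\frac{DM_Q}{\sqrt{1-x^2}},\qquad |Q(z)|\le M_Q\big(|z|+\sqrt{1+|z|^2}\big)^D\le M_Qe^{D|z|}.$$

Take $Q(x)=(P(x)-P(0))/x$. For $2\varepsilon x_0\le|x|\le1$, the hypothesis gives $|Q(x)|\le2/x_0$. On the remaining interval $|Q'|\le2DM_Q$. Therefore

$$M_Q\le2/x_0+4\varepsilon x_0DM_Q.$$

As $4\varepsilon x_0D=2ke^{-3k}/7\le1/2$, we get $M_Q\le4/x_0$. On the circle $|z|=7x_0$, it follows that

$$|P(z)|\le\varepsilon+28e^{7Dx_0}\le29e^{k/2}.$$

Interpolate $P$ at the $k$ nodes $y_j=-jx_0/k$, $1\le j\le k$. At these nodes $|P|\le\varepsilon$. By Lagrange's formula, the interpolant at $x_0$ has absolute value at most

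$$\varepsilon\sum_{j=1}^k\frac{(2k)^{k-1}}{(j-1)!\,(k-j)!}=\varepsilon\frac{(4k)^{k-1}}{(k-1)!}\le(4/e^2)^k\le0.55^k.$$

By the residue theorem, the interpolation error at $x_0$ equals

$$\frac1{2\pi i}\oint_{|z|=7x_0}\frac{P(z)}{z-x_0}\prod_{j=1}^k\frac{x_0-y_j}{z-y_j}\,dz.$$

Each factor in the product has modulus at most $1/3$. The error is thus at most $\frac76\cdot29(e^{1/2}/3)^k\le34\cdot0.55^k$. This proves (29).

Equip $C[-1,1]$ with the norm $\max|f|/\psi$. By (29), evaluation at $x_0$ has norm at most $\kappa_k$ on the polynomials of degree at most $D$. The Hahn–Banach and Riesz theorems give a signed measure $\chi=\chi^+-\chi^-$ such that, for all such polynomials $P$,

$$\int P\,d\chi=P(x_0),\qquad\text{and}\qquad \int\psi\,d|\chi|\le\kappa_k.$$

Let $\nu_0'=q\chi^+$, and let $\nu_1'$ be $q\chi^-$ plus an atom of mass $q$ at $x_0$. These measures have the same moments of orders $0,\dots,D$. Their common mass is at most $q\kappa_k/\varepsilon\le1$. Also $\int x_+\,d\nu_0'\le\kappa_kqx_0$. Adding the missing mass at zero to both gives $\nu_0$ and $\nu_1$. ∎

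### B.4 Proof of Lemma 3

(a) We have $H''(t)=\mathbf P(U>-t)\in[0,1]$. The density $f_U$ is a mixture of translates of $\omega e^{-\omega|x|}/2$, so $f_U(x-y)\le e^{\omega|y|}f_U(x)$. The bound passes to $h(t)=\int x_+f_U(x-t)\,dx$.

(b) The normalizing constant of $(\sin y/y)^{2k}$ is at least $c/\sqrt k$. Since $k\ge2$,

$$\mathbf E(|V_1|-e)_+^2\lesssim\sqrt k\int_e^\infty y^{2-2k}dy\lesssim e^{-2k},\qquad \mathbf E(|V_2|-2k)_+^2=2e^{-2k}.$$

As $2e+2<8$, it follows that

$$\mathbf E(|U|-y_0)_+^2\lesssim k^2e^{-2k}\omega^{-2}\lesssim e^{-k}\Omega^{-2}.$$

This gives $\mathbf EU^2\lesssim y_0^2+\Omega^{-2}\lesssim a^2$. Under the hypothesis, $\ell=\log(e+1/(\tau\Omega))$. Hence $e^{-k}\le\tau\Omega$, which gives the other claim.

(c) The Fourier transform of $(\sin y/y)^{2k}$ vanishes outside $[-2k,2k]$. So the characteristic function of $U$ vanishes outside $[-\omega,\omega]$. Since $H'''=f_U$, Fourier inversion and (a) give $|H^{(j)}|\le\omega^{j-2}$ for all $j\ge2$. The bound on $|G_v-H|$ follows.

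The same derivative bounds justify Taylor expansion and the exchange of sums and expectations in

$$\mathbf EG_v(t+\sqrt{v'}Z)=\sum_{i,j\ge0}\frac{(v'/2)^i(-v/2)^j}{i!\,j!}H^{(2i+2j)}(t)=\sum_{j\ge0}\frac{((v'-v)/2)^j}{j!}H^{(2j)}(t).$$

The last series equals $\mathbf EH(t+\sqrt{v'-v}\,Z)$. ∎

### B.5 Proof of Proposition 2

In this proof, constants may depend on $\tau$. Use (7) with $c_0=1/4-\tau$, $w^2=c_0/2$ and $\theta_l\equiv0$. By (28), $\beta^*_\delta=f_1/2$ and $\mu^*=1/4+\tau'$. The marginal groups have $t_l(z^*)=0$, and $W_l\le4/3$ for all $l$.

The least squares errors $\xi_l=\check b^{(l)}-b^{(l)}$ are i.i.d. and centered. The vector $\sqrt n\,\xi_l$ converges in distribution to $\mathcal N(0,\mathrm I)$ and has bounded fourth moments for large $n$. Hence $\mathbb A\|\xi_l\|^2\le C/n$ with probability tending to one. We work on this event.

Let $(\check\beta,\check\mu)$, $\check t_l$ and $\check W_l$ be the quantities in Proposition 1 for the estimated vectors. Put $V_l=\check W_l-W_l$ and $\Delta=\check\beta-\beta^*_\delta$. Then

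$$\check t_l-t_l(z^*)=\check\mu-\mu^*-\langle\check b^{(l)},\Delta\rangle-\langle\xi_l,\beta^*_\delta\rangle. \tag{30}$$

Multiply by $V_l$ and average. As in Step 1 of Section A.3,

$$\tau\mathbb AV_l^2+\|\Delta\|^2\le\langle\mathbb AW_l\xi_l,\Delta\rangle-\langle\mathbb AV_l\xi_l,\beta^*_\delta\rangle.$$

The Cauchy–Schwarz inequality gives $\mathbb AV_l^2+\|\Delta\|^2\le C/n$. By (5), $\mu^*=\|\beta^*_\delta\|^2+\tau\mathbb AW_l^2$, and the same identity holds for $\check\mu$. Thus $|\check\mu-\mu^*|\le C/\sqrt n$.

By (30), every marginal group with $\|\xi_l\|\le1$ satisfies

$$\check t_l\ge-\langle\xi_l,f_1\rangle/2-C/\sqrt n.$$

By the law of large numbers, with probability tending to one a fixed positive fraction of the marginal groups have $\check t_l\ge n^{-1/2}$. Their total estimated weight is then at least $c/\sqrt n$. Therefore

$$\langle\check\beta,f_2\rangle\ge\frac{cw}{\sqrt n}-\|\mathbb AW_l\xi_l\|-\|\mathbb AV_l\xi_l\|\ge\frac{cw}{\sqrt n}-O_{\mathbf P}\big((nL)^{-1/2}\big)-\frac Cn.$$

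Since $\langle\beta^*_\delta,f_2\rangle=0$, the proposition follows. ∎
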